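# On the Stable Core of Dynamic Cooperative Games with Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the timing of payments can hold together a grand coalition that no constant division can. A unit is divided in every period according to a deterministic schedule. The worth of a coalition is a continuous nondecreasing function of its own past total shares.

If memory fades, meaning that a recent payment counts at least as much as an older one, then every long-run average of a sequence in the stable core is stable as a constant sequence. This holds exactly, at every discount factor, and it gives a static test for the existence of a stable sequence from some past.

For worths that depend on the last share and on a weighted average of past shares, the condition is sharp: constant sequences suffice in all such games if and only if the weights are nonincreasing. For these games we also characterize when greater patience preserves stability and, for single-peaked weights, compute how much timing can achieve. Finally, when payments act with a pure lag that is long relative to the horizon of patient players, the test for stability approaches the Lehrer–Scarsini test for the fair core.

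*JEL classification:* C71, C73.

*Keywords:* stable core, fair core, fading memory, gestation lag, cycle lemma.

## 1 Introduction

In the dynamic cooperative games of Lehrer and Scarsini (2013), what a coalition is paid today determines what it is worth tomorrow. A payment rewards a coalition, but it also finances its departure. A sequence of allocations is in the *stable core* if no coalition ever gains by leaving.

This suggests a device that has no static counterpart. A planner might schedule payments so that a coalition is strong only when much is still owed to it, and weak whenever little is. We ask when this device works.

Lehrer and Scarsini's analysis of the stable core assumes that worth depends on the last allocation only. They mention dependence on longer histories, such as discounted sums of past allocations, as a possible extension. We show that the answer to our question is decided by the shape of this dependence.

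Throughout, the grand coalition is worth 1, and the worth of any other coalition is continuous and nondecreasing in its own past total shares. When we ask whether stable sequences exist, the initial history is free. We obtain four results.

1. **If memory fades, timing is useless.** Every long-run average of a stable sequence is stable as a constant sequence, at every discount factor (Theorem 4.1). Memory may be infinite, nonlinear and different across coalitions.

2. **The condition is sharp.** Let worths depend on the last share and on a stock that gives weight $w_j$ to the share received $j$ periods earlier. A single increase $w_k<w_{k+1}$ yields a game that has a periodic stable sequence and no convergent one (Theorem 4.4). Timing can neutralize at most the fraction $1-\sum_j\min_{i\le j}w_i$ of the stock, and this bound is exact for single-peaked weights (Theorem 4.6).

3. **Patience has a different threshold.** Stability at $\delta$ implies stability at all higher discount factors, in all games with weights $w$, if and only if $\delta w_{j+1}\le w_j$ for all $j$ (Theorem 5.1).

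4. **Long lags turn stability into fairness.** Let a payment act only after $d$ periods. As $\delta\to1$ and $\delta^d\to0$, the test for stability converges to the convexified test that Lehrer and Scarsini found for the fair core (Theorem 6.1).

### 1.1 Existing literature

The closest result is Theorem 5.6 of Lehrer and Scarsini (2013); we use the numbering of the arXiv version. For worths that increase with the coalition's last total share, it derives an approximate static condition from the existence of $\varepsilon$-stable sequences for patient players. Theorem 4.1 removes the approximation, the patience and the one-period memory. Their Lemma 5.7 looks for a date with a high current share and a low continuation value, and our proof starts from that idea. To our knowledge, the effect of the shape of memory on the stable core has not been studied.

Kranich, Perea and Peters (2005) and Predtetchinski (2007) study cores when the stage games evolve exogenously. In Becker and Chakrabarti (1995) and Thomas and Worrall (1994), outside options depend on accumulated capital.

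Stationarity is known to be without loss in several models with a fixed stage game: see Levin (2003), Bernheim and Slavov (2009), and Ali and Liu (2019). The last of these uses convexity of the stage game and the fact that a coalition's power does not depend on the current plan. Here that power does depend on the plan, and the set of stable constant allocations need not be convex.

In repeated games with public randomization, equilibrium payoff sets grow with the discount factor (Abreu, Pearce and Stacchetti, 1990). Without randomization they need not (Mailath, Obara and Sekiguchi, 2002). Theorem 5.1 concerns the deterministic sequences themselves. Outside cooperative game theory, Benhabib and Rustichini (1991) relate depreciation schedules to investment cycles, and Eichner and Kollenbach show that investment lags affect participation in environmental agreements.

Several of our tools are classical. Lemma 4.3 is a two-sided variant of the cycle lemma of Dvoretzky and Motzkin (1947) and of the lemma of Pliss (1972). Ordering streams by their partial sums is known as time dominance (Ekern, 1981). Section 6 replaces mixtures by cycles, as in Fudenberg and Maskin (1991), and pools incentive constraints, as in Bernheim and Whinston (1990).

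Section 2 gives an example and Section 3 the model. Sections 4, 5 and 6 treat timing, patience and long lags. Section 7 contains some final remarks.

## 2 A motivating example: Two firms and a gestation lag

Two firms share one unit per period and discount at $\delta=1/2$. A firm that has invested $c$ can produce on its own
$$u(c)=\min\{c+1/8,\ 2/3\}.$$
A firm with a constant share below $2/3$ does better alone, so no constant division is stable. If investment bears fruit in the next period, Theorem 4.1 shows that no schedule is stable either.

Suppose now that investment takes two periods to bear fruit, and give the whole unit to the two firms in turn. The firm about to be paid has a normalized continuation value of $2/3$, which it cannot beat alone. The firm that has just been paid has a continuation value of $1/3$. Alone it would get $1/8,\ 2/3,\ 2/8,\ 2/3,\dots$, which is worth at most
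$$\frac12\sum_{r\ge0}4^{-r}\Big(\frac{r+1}{8}+\frac12\cdot\frac23\Big)=\frac13 .$$
The rotation is therefore stable.

It ceases to be stable as $\delta\to1$, since staying is then worth about $1/2$ and leaving about $2/3$. Thus the lag makes timing useful and patience harmful.

## 3 Dynamic cooperative games with memory

### 3.1 The dynamic

Let $N$ be a finite set of at least two players, and let $\Delta=\{z\in\mathbb R^N_+:z(N)=1\}$, where $z(S)=\sum_{i\in S}z(i)$. A *coalition* is a nonempty proper subset of $N$.

A *history* is an element $h=(h_0,h_1,\dots)$ of $H=[0,1]^{\{0,1,\dots\}}$, with $h_0$ the most recent share. We give $H$ the product topology and the coordinatewise order, and write $\mathbf c=(c,c,\dots)$. A *game* assigns to every coalition $S$ a continuous nondecreasing function $U_S:H\to[0,1]$.

A *sequence* is a family $x=(x_t)_{t\in\mathbb Z}$ in $\Delta$. Its terms with $t\le0$ form its *past*, which serves as the initial condition. The history of $S$ at date $t$ is
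$$h^S_t=(x_t(S),x_{t-1}(S),\dots),$$
and the worth of $S$ at date $t+1$ is $U_S(h^S_t)$. When each $U_S$ depends only on $h_0$, this is the dynamic of Lehrer and Scarsini's Theorem 5.6, with shares and worths in $[0,1]$.

A coalition that leaves receives its own worth in every later period. Its history then evolves by the map $A_Sh=(U_S(h),h_0,h_1,\dots)$. We call $U_S(A_S^rh)$, $r\ge0$, its *autarky payoffs*. The value of leaving is
$$W_S(h,\delta)=(1-\delta)\sum_{r\ge0}\delta^rU_S(A_S^rh),$$
which is continuous in $h$. The value of staying after date $t$ is
$$y_t(S,\delta)=(1-\delta)\sum_{r\ge0}\delta^rx_{t+1+r}(S).$$

### 3.2 The stable core

**Definition 3.1.** Let $\varepsilon\in\mathbb R$ and $\delta\in(0,1)$. A sequence is *$\varepsilon$-stable at $\delta$* if
$$y_t(S,\delta)\ge W_S(h^S_t,\delta)-\varepsilon\qquad\text{for all }S\text{ and all }t\ge0 .$$
It is *stable* if this holds with $\varepsilon=0$. The stable sequences with a given past form the *stable core*.

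Let
$$Z=\{z\in\Delta:\ U_S(\mathbf c)\le c\ \text{ for every }S,\text{ where }c=z(S)\}.$$
These are the allocations that lie in the core of the stage game that they themselves generate.

**Lemma 3.2.**

(i) If $U_S(\mathbf c)\ge c$, then $W_S(\mathbf c,\delta)\ge U_S(\mathbf c)$. The same holds with both inequalities reversed.

(ii) At every $\delta$, the constant sequence $z$ is stable if and only if $z\in Z$.

(iii) If a stable sequence converges as $t\to\infty$, its limit is in $Z$.

*Proof.* If $U_S(\mathbf c)\ge c$, induction gives $A_S^r\mathbf c\ge\mathbf c$ for all $r$, so all autarky payoffs are at least $U_S(\mathbf c)$. The reverse case is symmetric. Part (ii) follows from (i). Part (iii) follows from (ii) and the continuity of $W_S$. ∎

### 3.3 Fading memory

For $\rho\in(0,1]$, write $h\succeq_\rho g$ if
$$\sum_{j=0}^J\rho^{-j}(h_j-g_j)\ge0\qquad\text{for every }J\ge0 .$$
Thus $h\succeq_1g$ says that $h$ has paid at least as much as $g$ over every stretch ending today. For $\rho<1$ the payments are compounded with interest.

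**Definition 3.3.** A game has *$\rho$-fading memory* if $h\succeq_\rho g$ implies $U_S(h)\ge U_S(g)$ for every $S$. It has *fading memory* if this holds for $\rho=1$.

A *lag profile* is a sequence $w=(w_0,w_1,\dots)$ of nonnegative numbers with sum 1. Its *stock* is $\langle w,h\rangle=\sum_jw_jh_j$. A *$w$-game* is a game of the form
$$U_S(h)=\Phi_S(h_0,\langle w,h\rangle),$$
with each $\Phi_S$ continuous and nondecreasing.

**Lemma 3.4.**

(i) If $b_0\ge b_1\ge\dots\ge0$ and all partial sums of $(e_j)$ are nonnegative, then so are all partial sums of $(b_je_j)$.

(ii) Fading memory is $\rho$-fading for every $\rho\in(0,1]$.

(iii) If $\rho w_{j+1}\le w_j$ for all $j$, every $w$-game has $\rho$-fading memory.

(iv) If memory is $\rho$-fading and $h\succeq_\rho g$, then $W_S(h,\delta)\ge W_S(g,\delta)$ for all $S$ and $\delta$.

*Proof.* Let $E_j=e_0+\dots+e_j$. Then
$$\sum_{j\le J}b_je_j=\sum_{j<J}(b_j-b_{j+1})E_j+b_JE_J,$$
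which gives (i).

For (ii) and (iii), apply (i) to $e_j=\rho^{-j}(h_j-g_j)$, with $b_j=\rho^j$ and $b_j=\rho^jw_j$ respectively. Note also that $h\succeq_\rho g$ implies $h_0\ge g_0$.

For (iv), each partial sum that compares $A_Sh$ with $A_Sg$ equals $U_S(h)-U_S(g)$ plus $\rho^{-1}$ times a (possibly empty) partial sum that compares $h$ with $g$. Hence $A_S$ preserves $\succeq_\rho$, and the autarky payoffs are ordered term by term. ∎

Memory fades whenever each worth is a continuous nondecreasing function of finitely many stocks with nonincreasing profiles. Examples are the last share, moving averages, and capital that depreciates geometrically.

## 4 The role of timing

### 4.1 Games with fading memory

A *long-run average* of $x$ is any limit of averages $\frac1{n_k}\sum_{t=s_k+1}^{s_k+n_k}x_t$ with $s_k\ge0$ and $n_k\to\infty$. Every sequence has at least one.

**Theorem 4.1.** Suppose that memory fades. If $x$ is $\varepsilon$-stable at $\delta$ and $z$ is a long-run average of $x$, then the constant sequence $z$ is $\varepsilon$-stable at $\delta$. In particular, all long-run averages of a stable sequence lie in $Z$.

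**Corollary 4.2.** If memory fades, the following statements are equivalent.

(i) $Z\ne\varnothing$.

(ii) Some sequence is stable at every discount factor.

(iii) For every $\varepsilon>0$, some sequence is $\varepsilon$-stable at some discount factor.

Two comments are in order before the proof. First, the theorem is not an instance of Jensen's inequality, since no convexity is assumed. Each coalition is tested at dates of its own, and a single allocation passes all the tests.

Second, consider one-period memory. Lehrer and Scarsini use the game $u_z$ that gives each coalition the limit of its autarky payoffs from $z$. Their Remark 5.8 notes that its discontinuity in $z$ prevents passing from $\varepsilon$-cores to an exact core. The corollary supplies that passage, because every $z\in Z$ is in the core of $u_z$. Our proof uses only the constraints at late dates, so it also allows their arbitrary initial game.

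We need one auxiliary result.

**Lemma 4.3.** Let $c$ be a long-run average of a sequence $(a_t)_{t\in\mathbb Z}$ in $[0,1]$. There are dates $t_m\to\infty$ such that $a^*_j=\lim_ma_{t_m+j}$ exists for every $j\in\mathbb Z$, and
$$\sum_{j=0}^{l-1}(a^*_{-j}-c)\ \ge\ 0\ \ge\ \sum_{j=1}^{l}(a^*_j-c)\qquad\text{for every }l\ge1. \tag{4.1}$$

*Proof.* Fix an integer $m\ge1$ and let $\eta=1/m$. Choose intervals of dates $(p,p']$ and $(q',q]$, with $0\le p<p'\le q'<q$, each of length at least $4m^2$ and each with average within $\eta/2$ of $c$. This is possible because deleting at most $p'$ dates from a very long interval changes its average arbitrarily little.

Define $F$ on the integers of $[p,q]$ by $F(p)=0$ and
$$F(s)-F(s-1)=\begin{cases}a_s-c+\eta,& s\le p',\\ a_s-c-\eta,& s>p'.\end{cases}$$
Then $F(p')-F(p)\ge2m$ and $F(q')-F(q)\ge2m$. The increments of $F$ are at most 2 in absolute value. A maximizer $t_m$ of $F$ therefore satisfies $p+m\le t_m\le q-m$.

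For $1\le l\le m$, maximality gives
$$\sum_{j=0}^{l-1}(a_{t_m-j}-c+\eta)\ge F(t_m)-F(t_m-l)\ge0$$
and
$$\sum_{j=1}^{l}(a_{t_m+j}-c-\eta)\le F(t_m+l)-F(t_m)\le0 .$$
Let $m\to\infty$ along a subsequence on which $a_{t_m+j}$ converges for every $j$. ∎

*Proof of Theorem 4.1.* Fix $S$, and apply Lemma 4.3 with $a_t=x_t(S)$ and $c=z(S)$. Put
$$h^*=(a^*_0,a^*_{-1},\dots),\qquad y^*=(1-\delta)\sum_{j\ge1}\delta^{j-1}a^*_j .$$
Passing to the limit in the stability constraints at the dates $t_m$ gives $y^*\ge W_S(h^*,\delta)-\varepsilon$.

The first inequality in (4.1) says that $h^*\succeq_1\mathbf c$. Hence $W_S(h^*,\delta)\ge W_S(\mathbf c,\delta)$, by Lemma 3.4(iv). The second inequality and Lemma 3.4(i) give $y^*\le c$. Therefore
$$c\ge W_S(\mathbf c,\delta)-\varepsilon,$$
which is the constraint of $S$ for the constant sequence $z$. The last assertion follows from Lemma 3.2(ii). ∎

*Proof of Corollary 4.2.* Lemma 3.2(ii) shows that (i) implies (ii), which clearly implies (iii). Under (iii), Theorem 4.1 and Lemma 3.2(i) give, for each $\varepsilon>0$, an allocation $z_\varepsilon$ such that $U_S(\mathbf c)\le c+\varepsilon$ at $c=z_\varepsilon(S)$, for every $S$. Any accumulation point of $z_\varepsilon$ as $\varepsilon\to0$ lies in $Z$. ∎

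### 4.2 Games whose memory does not fade

**Theorem 4.4.** Let $w$ be a lag profile and let $\delta_0\in(0,1)$.

(i) If $w$ is nonincreasing, every $w$-game with a stable sequence at $\delta_0$ has $Z\ne\varnothing$.

(ii) Otherwise, there is a $w$-game with $Z=\varnothing$ and a periodic sequence that is stable at every $\delta\ge\delta_0$. The number of players depends only on $w$. If $w$ has finite support, the worths can be taken to depend on the stock alone.

By Lemma 3.2(iii), no stable sequence of the game in (ii) converges, whatever its past.

The construction withholds a payment and then repays it. A coalition that leaves just after the repayment reaches a period in which the missing payment weighs more than the repayment, and its production fails.

*Proof.* Part (i) follows from Lemma 3.4(iii) and Theorem 4.1. For (ii), let $w_k<w_{k+1}$. We treat two cases together.

- In the *general case*, put $K=k$.
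- In the *finite case*, where only the stock may be used, let $K$ be the largest index with $w_K>0$.

*The pattern.* Choose $\alpha\in(1,2)$ with $\alpha w_k<w_{k+1}$, and then $P\ge3$ so large that
$$\nu:=w_{k+1}-\alpha w_k-\alpha\sum_{j\ge P}w_{k+j}>0 .$$
Let $\sigma=(\alpha-1)/(P-2)\in(0,1)$. Define a $P$-periodic sequence by $e_0=\alpha$, $e_{-1}=-1$, and $e_t=-\sigma$ at all other residues. It sums to zero over a period, and
$$\sum_{j\ge0}w_{k+j}e_{-j}\le-\nu. \tag{4.2}$$

Fix $0<\tau\le\min\{\nu/2,\sigma\}$, and in the finite case require also $\tau\le w_K\sigma/2$. Let $R=\lfloor P/\tau\rfloor$. For $\eta>0$ put $\bar c=1/P+(P+1)\eta$. Take $\eta$ so small that $\bar c\le1$ and
$$\Big(1-\frac{\delta_0^K}{K+1}\Big)\bar c\le\frac1P-\eta. \tag{4.3}$$
In the finite case require also $(1-w_K)\bar c\le1/P-\eta$.

*The game.* There are main players $1,\dots,P$ and auxiliary players $0',\dots,R'$. For $0\le l\le R$ let $c_l=1/P+l\eta\tau$. Let $\phi_l$ equal $0$ on $[0,c_l-\eta\tau]$, equal $c_l+\eta\tau$ on $[c_l,1]$, and be affine in between. Note that $\phi_l\le\bar c$. The worths are as follows.

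- The coalition $\{1,\dots,P\}$ has constant worth 1.
- Each main player alone has constant worth $1/P-\eta$.
- For each main player $i$, the coalition $\{i,l'\}$ has worth $\phi_l(\min\{h_0,\langle w,h\rangle\})$ in the general case, and $\phi_l(\langle w,h\rangle)$ in the finite case.
- All other coalitions have worth 0.

*The set $Z$ is empty.* Suppose that $z\in Z$. The auxiliary players get 0 and every main player gets at least $1/P-\eta$. So the best-paid main player $i$ has $1/P\le z(i)\le1/P+P\eta$. Hence $c_l\le z(i)<c_l+\eta\tau$ for some $l\le R$. The coalition $\{i,l'\}$ then receives $z(i)$ and is worth $c_l+\eta\tau$, a contradiction.

*A stable sequence.* For all $t\in\mathbb Z$, give $x_t(i)=1/P+\eta e_{t-i}$ to main player $i$, and nothing to the auxiliary players. The shares of the main players sum to 1 and lie in $[1/P-\eta,\bar c]$. Only the coalitions $\{i,l'\}$ need to be checked.

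Let such a coalition leave after date $t$, with autarky payoffs $a_0,a_1,\dots$. All of them are at most $c_l+\eta\tau$. We claim that $a_s=0$ for some $s\le K$.

If $t\equiv i\pmod P$, then by (4.2) the stock after $k$ periods of autarky is at most
$$\sum_{j<k}w_j(c_l+\eta\tau)+\sum_{j\ge0}w_{k+j}(c_l+\eta e_{-j})\le c_l+\eta(\tau-\nu)\le c_l-\eta\tau .$$
Hence $a_k=0$.

If $t\not\equiv i\pmod P$, then $x_t(i)\le c_l-\eta\sigma$. In the general case this gives $a_0=0$. In the finite case the stock after $K$ periods is at most
$$(1-w_K)(c_l+\eta\tau)+w_K(c_l-\eta\sigma)\le c_l-\eta\tau,$$
so $a_K=0$. This proves the claim.

Next, $a_s=0$ implies $a_{s+K+1}=0$. In the general case, a zero payoff is followed by zeros forever. In the finite case, the stock that determines $a_{s+K+1}$ is at most $(1-w_K)\bar c\le c_l-\eta\tau$.

At any $\delta\ge\delta_0$, the periods with zero payoff therefore have total discounted weight at least
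$$\frac{(1-\delta)\delta^K}{1-\delta^{K+1}}\ge\frac{\delta_0^K}{K+1}.$$
By (4.3), leaving is worth at most $1/P-\eta$. Staying is worth at least that much. ∎

**Remark 4.5.** Finite support cannot be dropped from the last sentence of the theorem. Take $w_j=(1-\rho)^2(j+1)\rho^j$ with $1/2<\rho<1$, so that $w_0<w_1$, and let worths depend on the stock alone. We show that every long-run average $z$ of a stable sequence still lies in $Z$.

Fix $S$ and let $c=z(S)$. The stock $m_t$ of $S$ obeys
$$m_t=\rho m_{t-1}+(1-\rho)\kappa_t,\qquad \kappa_t=\rho\kappa_{t-1}+(1-\rho)x_t(S),$$
where $\kappa_t=(1-\rho)\sum_j\rho^jx_{t-j}(S)$. By telescoping, $c$ is a long-run average of $(\kappa_t)$. Apply Lemma 4.3 to this sequence. In the limit, $\kappa_0^*\ge c$ and $m_0^*\ge c$, and the value $y^*$ of staying satisfies
$$y^*-c=\frac{1-\delta}{1-\rho}\Big[(1-\rho\delta)\sum_{j\ge1}\delta^{j-1}(\kappa^*_j-c)-\rho(\kappa^*_0-c)\Big]\le0 .$$
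If $U_S(\mathbf c)>c$, then $\kappa$ and $m$ stay at least $c$ in autarky. Leaving is then worth at least $U_S(\mathbf c)>y^*$, which contradicts stability.

### 4.3 How much timing can achieve

For a lag profile $w$, let
$$\theta(w)=\sum_{j\ge0}\ \min_{i\le j}w_i .$$
Then $\theta(w)=1$ exactly when $w$ is nonincreasing. Call $w$ *single-peaked* if it is nondecreasing up to some index and nonincreasing afterwards.

**Theorem 4.6.**

(i) In any $w$-game, every long-run average $z$ of a stable sequence satisfies
$$\Phi_S\big(z(S),\theta(w)z(S)\big)\le z(S)\qquad\text{for all }S .$$

(ii) If $w$ is single-peaked and $\theta(w)<\theta'\le1$, there is a $w$-game with a periodic sequence that is stable at every $\delta$, and in which every $z\in\Delta$ satisfies
$$\Phi_S\big(z(S),\theta'z(S)\big)\ge z(S)+\tfrac14\qquad\text{for some }S .$$

In words, whatever a schedule can stabilize, a constant division can stabilize too, once the fraction $1-\theta(w)$ of every stock is removed. For single-peaked profiles no smaller fraction will do.

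*Proof.* (i) Let $w'_j=\min_{i\le j}w_i$ and $U'_S(h)=\Phi_S(h_0,\langle w',h\rangle)$. Since $U'_S\le U_S$ and both are nondecreasing, induction shows that autarky payoffs under $U'$ are no larger than under $U$. So the sequence is stable in the game $U'$. This game has fading memory by Lemma 3.4(i), and Theorem 4.1 gives the claim.

(ii) There is an $L\ge0$ with
$$(L+1)w_0+\sum_{j>L}w_j<\theta' .$$
Indeed, if $w_0>0$, take the last index $L$ with $w_L\ge w_0$; by single-peakedness the left side equals $\theta(w)$. If $w_0=0$, take $L$ large. Now choose $\gamma\in(0,1)$ small and $P\ge2(L+2)$ large, so that
$$(L+1+\gamma)w_0+\sum_{j>L}w_j+(L+2)\sum_{j\ge P}w_j<\theta'. \tag{4.4}$$

Define a $P$-periodic sequence by $b_0=L+1+\gamma$, $b_{-1}=\dots=b_{-L}=0$, and $b_t=1-\gamma/(P-L-1)$ at the other residues. It sums to $P$ over a period. Let $N=\{1,\dots,P\}$ and $x_t(i)=b_{t-i}/P$. No share exceeds $1/2$.

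If $t\not\equiv i\pmod P$, then $Px_t(i)<1$. If $t\equiv i\pmod P$, then (4.4) gives $P\langle w,h_t^{\{i\}}\rangle<\theta'$. By periodicity there is an $r\in(0,1)$ such that
$$\min\big\{Px_t(i),\ P\langle w,h_t^{\{i\}}\rangle/\theta'\big\}\le r\qquad\text{for all }i\text{ and }t .$$

Let $\phi$ be continuous and nondecreasing, equal to 0 on $[0,r]$ and to 1 on $[1,\infty)$. Put
$$\Phi_{\{i\}}(a,m)=\phi(\min\{Pa,Pm/\theta'\}),\qquad \Phi_{N\setminus\{i\}}\equiv\tfrac12,$$
and give all other coalitions worth 0. A single player who leaves $x$ gets 0 forever, and $N\setminus\{i\}$ always receives at least $1/2$. So $x$ is stable at every $\delta$.

Given $z\in\Delta$, pick $i$ with $z(i)\ge1/P$. Then $\Phi_{\{i\}}(z(i),\theta'z(i))=1$. The coalitions $\{i\}$ and $N\setminus\{i\}$ together claim $3/2$ and receive 1, so one of them is short by at least $1/4$. ∎

## 5 The role of patience

A more patient coalition cares more about the payments it is promised. It also cares more about the growth it could achieve alone. The next theorem says when the first effect prevails.

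**Theorem 5.1.** Let $\delta\in(0,1)$.

(i) If memory is $\delta$-fading, a sequence that is stable at $\delta$ is stable at every $\delta'\in(\delta,1)$. This applies to games with fading memory, and to $w$-games with $\delta w_{j+1}\le w_j$ for all $j$.

(ii) If $\delta w_{k+1}>w_k$ for some $k$, there is a two-player $w$-game with a sequence that is stable at $\delta$ and is not stable at any $\delta'$ close enough to 1.

Under fading memory, then, the stable cores with any given past are nested in the discount factor. The proof shows more: at no date is a coalition's continuation value below what it would have been had the coalition left earlier.

*Proof.* (i) Fix $S$ and $t\ge0$. Let $c_u=x_u(S)$ for $u\le t$, and let $c_{t+1},c_{t+2},\dots$ be the autarky payoffs from $h^S_t$. For $s\ge t$ put $g_s=(c_s,c_{s-1},\dots)$ and
$$D_s=\sum_{u>s}\delta^u\big(x_u(S)-c_u\big)=\frac{\delta^{s+1}}{1-\delta}\big(y_s(S,\delta)-W_S(g_s,\delta)\big).$$
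Stability gives $D_t\ge0$. We claim that $D_s\ge0$ for all $s\ge t$.

Otherwise, let $s>t$ be the first date with $D_s<0$. For $t\le r<s$,
$$\sum_{u=r+1}^{s}\delta^u\big(x_u(S)-c_u\big)=D_r-D_s>0 .$$
For $r<t$ the sum is the same as for $r=t$. Dividing by $\delta^s$, we obtain $h^S_s\succeq_\delta g_s$. Stability at date $s$ and Lemma 3.4(iv) now give
$$y_s(S,\delta)\ge W_S(h^S_s,\delta)\ge W_S(g_s,\delta).$$
So $D_s\ge0$, a contradiction.

Let $q=\delta'/\delta>1$. Since $|D_u|\le\delta^{u+1}/(1-\delta)$, we have $q^uD_u\to0$. Summation by parts yields
$$\sum_{u>t}(\delta')^u\big(x_u(S)-c_u\big)=q^{t+1}D_t+\sum_{u>t}(q^{u+1}-q^u)D_u\ge0 .$$
This is the constraint of $S$ at date $t$ and discount factor $\delta'$. The second sentence of (i) follows from Lemma 3.4(ii) and (iii).

(ii) Choose $\alpha>1/\delta$ with $\alpha w_k<w_{k+1}$. Choose $\tau\in(0,1]$ with
$$\tau\le w_{k+1}-\alpha w_k,\qquad\delta^2\tau\le(1-\delta)(\alpha\delta-1).$$
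Finally, choose $\eta>0$ with $\alpha\eta\le1/2$ and $\eta\le\delta^k/2$.

Player 2 has worth 0. Player 1 has worth $\phi(\min\{h_0,\langle w,h\rangle\})$, where $\phi$ is 0 on $[0,\frac12-\eta\tau]$, is $\frac12$ on $[\frac12,1]$, and is affine in between. Let $x_t(1)=\frac12$ for $t\le0$, and
$$x_1(1)=\tfrac12-\eta,\qquad x_2(1)=\tfrac12+\alpha\eta,\qquad x_t(1)=\tfrac12-\eta\tau\quad(t\ge3).$$

Leaving after a date $t\ge1$ with $t\ne2$ gives player 1 nothing. If he leaves after date 2, his stock $k$ periods later is at most
$$\tfrac12+\eta(\alpha w_k-w_{k+1})\le\tfrac12-\eta\tau .$$
From then on he gets 0. Leaving is thus worth at most $(1-\delta^k)/2\le\frac12-\eta\tau$, which is the value of staying.

Leaving after date 0 is worth $\frac12$ at every discount factor. At discount factor $\delta'$, staying is worth
$$\tfrac12+\eta\big[(1-\delta')(\alpha\delta'-1)-(\delta')^2\tau\big].$$
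The bracket is nonnegative at $\delta'=\delta$, and tends to $-\tau$ as $\delta'\to1$. ∎

## 6 Long lags and the fair core

Fix continuous nondecreasing functions $u_S:[0,1]\to[0,1]$. The *game with lag $d$* is given by $U_S(h)=u_S(h_{d-1})$, so the share at date $t$ determines the worth at date $t+d$. Let $\varepsilon(d,\delta)$ be the infimum of the real numbers $\varepsilon$ for which this game has an $\varepsilon$-stable sequence at $\delta$.

Write $u_S^r$ for the $r$-th iterate of $u_S$. For $\beta\in[0,1)$ define
$$G_S(c,\beta)=(1-\beta)\sum_{r\ge0}\beta^ru_S^{r+1}(c)$$
and
$$\varepsilon^*(\beta)=\min_\mu\ \max_S\int_\Delta\big[G_S(z(S),\beta)-z(S)\big]\,d\mu(z),$$
where $\mu$ ranges over the probability measures on $\Delta$.

**Theorem 6.1.** For all $d$ and $\delta$ we have $\varepsilon(d,\delta)\ge\varepsilon^*(\delta^d)$. If $\delta\to1$ and $d\to\infty$ in such a way that $\delta^d\to\beta<1$, then $\varepsilon(d,\delta)\to\varepsilon^*(\beta)$.

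By Theorem 4.1, $\varepsilon(1,\delta)$ is given by the formula for $\varepsilon^*(\delta)$ with $\mu$ restricted to point masses. A long lag removes this restriction.

At $\beta=0$ we have $G_S(\cdot,0)=u_S$. The inequality $\varepsilon^*(0)\le0$ then says that some average of allocations lies in the core of the corresponding average of stage games. By Carathéodory's theorem finite averages suffice, so this is the condition in Lehrer and Scarsini's Theorem 5.2 on the fair core. If it holds strictly, exactly stable sequences exist whenever $1-\delta$ and $\delta^d$ are small enough.

*Proof.* Suppose that $S$ leaves after date $t$. For $0\le j<d$ and $r\ge0$, its payoff at date $t+1+j+rd$ is $u_S^{r+1}(x_{t+1+j-d}(S))$. Hence
$$W_S(h^S_t,\delta)=\sum_{j=0}^{d-1}p_j\,G_S\big(x_{t+1+j-d}(S),\delta^d\big),\qquad p_j=\frac{(1-\delta)\delta^j}{1-\delta^d}. \tag{6.1}$$

Let $x$ be $\varepsilon$-stable, and let $\mu$ be a weak limit point of the empirical distributions of $x_1,\dots,x_T$. Average the constraints of $S$ over $t=0,\dots,T-1$ and pass to the limit. A fixed shift of the dates does not affect the limit, and the discount weights are summable. Therefore
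$$\int z(S)\,d\mu\ge\int G_S(z(S),\delta^d)\,d\mu-\varepsilon\qquad\text{for all }S .$$
This proves the first claim. Each $G_S$ is jointly continuous on $[0,1]\times[0,1)$, so $\varepsilon^*$ is continuous, and $\liminf\varepsilon(d,\delta)\ge\varepsilon^*(\beta)$.

For the upper bound, fix $\gamma>0$. Uniform distributions on finite lists are weakly dense, so there are $z_1,\dots,z_P\in\Delta$ with
$$\frac1P\sum_{i=1}^P\big[G_S(z_i(S),\beta)-z_i(S)\big]\le\varepsilon^*(\beta)+\gamma\qquad\text{for all }S .$$
Let $x$ repeat this list periodically over $\mathbb Z$.

For nonincreasing probability weights on $\{0,1,\dots\}$, the total weights of two residue classes modulo $P$ differ by at most the first weight, because their terms interlace. The first weights in $y_t$ and in (6.1) are $1-\delta$ and $(1-\delta)/(1-\delta^d)$, and both tend to 0. Hence, uniformly in $t$,
$$y_t(S,\delta)\to\frac1P\sum_iz_i(S),\qquad W_S(h^S_t,\delta)\to\frac1P\sum_iG_S(z_i(S),\beta).$$
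Thus $\limsup\varepsilon(d,\delta)\le\varepsilon^*(\beta)+\gamma$, and $\gamma$ is arbitrary. ∎

## 7 Final remarks

### Lotteries

Theorem 4.1 needs the schedule to be deterministic. Consider the game of Section 2 without the lag. Give the whole unit to one firm, and let it change hands with probability $1/4$ in each period. The draw takes place after both firms have decided to stay.

The current recipient's expected continuation value $v$ solves $v=\frac34\cdot\frac{1+v}2+\frac14\cdot\frac{1-v}2$, so $v=2/3$. This equals its value of leaving. The other firm expects $1/3$ and can get at most $1/4$ alone. The lottery is therefore stable in expectation, although no schedule is stable. Under a schedule, a firm knows when its tenure ends.

### A grand coalition of variable worth

Suppose that the total divided at date $t+1$ is $U_N(h^N_t)$, where $U_N:H\to[0,1]$ is continuous and also has fading memory. Then $y_t(N,\delta)=W_N(h^N_t,\delta)$ at all dates $t\ge0$. For $c=z(N)$, the proof of Theorem 4.1 gives $W_N(\mathbf c,\delta)\le c$. Applying Lemma 4.3 to $1-x_t(N)$ gives the reverse inequality. By Lemma 3.2(i), $U_N(\mathbf c)=c$. So the constant sequence $z$ is feasible, and Theorem 4.1 continues to hold.

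### Open questions

Corollary 4.2 leaves the past free. From a prescribed past, $Z\ne\varnothing$ is necessary for a nonempty stable core under fading memory, but we do not characterize which pasts admit a stable continuation. We also do not know the sharp constant in Theorem 4.6 for profiles with several peaks, or which infinite profiles make timing useless when worths depend on the stock alone.

## References

Abreu, D., Pearce, D. and Stacchetti, E. (1990). Toward a theory of discounted repeated games with imperfect monitoring. *Econometrica* 58.

Ali, S. N. and Liu, C. (2019). Coalitions in repeated games. arXiv:1906.00280.

Becker, R. A. and Chakrabarti, S. K. (1995). The recursive core. *Econometrica* 63.

Benhabib, J. and Rustichini, A. (1991). Vintage capital, investment, and growth. *Journal of Economic Theory* 55.

Bernheim, B. D. and Slavov, S. N. (2009). A solution concept for majority rule in dynamic settings. *Review of Economic Studies* 76.

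Bernheim, B. D. and Whinston, M. D. (1990). Multimarket contact and collusive behavior. *RAND Journal of Economics* 21.

Dvoretzky, A. and Motzkin, T. (1947). A problem of arrangements. *Duke Mathematical Journal* 14.

Eichner, T. and Kollenbach, G. Participation and duration of environmental agreements: Investment lags matter. Manuscript, University of Hagen.

Ekern, S. (1981). Time dominance efficiency analysis. *Journal of Finance* 36.

Fudenberg, D. and Maskin, E. (1991). On the dispensability of public randomization in discounted repeated games. *Journal of Economic Theory* 53.

Kranich, L., Perea, A. and Peters, H. (2005). Core concepts for dynamic TU games. *International Game Theory Review* 7.

Lehrer, E. and Scarsini, M. (2013). On the core of dynamic cooperative games. *Dynamic Games and Applications* 3. arXiv:1203.2832.

Levin, J. (2003). Relational incentive contracts. *American Economic Review* 93.

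Mailath, G. J., Obara, I. and Sekiguchi, T. (2002). The maximum efficient equilibrium payoff in the repeated prisoners' dilemma. *Games and Economic Behavior* 40.

Pliss, V. A. (1972). On a conjecture of Smale. *Differentsial'nye Uravneniya* 8.

Predtetchinski, A. (2007). The strong sequential core for stationary cooperative games. *Games and Economic Behavior* 61.

Thomas, J. and Worrall, T. (1994). Foreign direct investment and the risk of expropriation. *Review of Economic Studies* 61.
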